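# THE MAXIMUM NUMBER OF MINIMAL HORN EXTENSIONS OF A PARTIALLY DEFINED BOOLEAN FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially defined Boolean function (pdBf) $(T,F)$ prescribes a set $T\subseteq\{0,1\}^n$ of true vectors and a set $F\subseteq\{0,1\}^n$ of false vectors. A Horn function consistent with these data is a minimal Horn extension if its set of true vectors is inclusionwise minimal among all such functions. We ask how many minimal Horn extensions a single pdBf can have. Let $N=\binom{n}{\lfloor n/2\rfloor}$. It is known that there are $2^{(1+o(1))N}$ Horn functions of $n$ variables. We show that the maximum number of minimal Horn extensions is $2^{(2/5+o(1))N}$, and that the same holds for the Horn extensions with fewest true vectors. More generally, under the restriction $|T|\le m$, the binary logarithm of the maximum number of minimal Horn extensions is $(1+o(1))\min\{m\log_2 n,\ N\gamma(m/N)\}$ as $n\to\infty$, uniformly in $m\ge1$. Here $\gamma$ is the piecewise linear function that takes the value $(\log_2 r)/(r+1)$ at $1/(r+1)$ for $r=4,5,\ldots$, and equals $2/5$ beyond $1/5$. A main step is a bound of Moon–Moser type, which also shows that a finite meet-semilattice $L$ has at most $4^{|L|/5}$ maximal subsemilattices avoiding a given subset.

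**Key words.** partially defined Boolean function, Horn function, minimal extension, asymptotic enumeration, semilattice

**AMS subject classifications.** 05A16, 05D05, 06E30, 68R05

## 1. Introduction

A basic task in the logical analysis of data is to explain a set $T\subseteq\{0,1\}^n$ of positive examples and a set $F\subseteq\{0,1\}^n$ of negative examples by a Boolean function from a prescribed class [4, 6]. The pair $(T,F)$ is known as a partially defined Boolean function (pdBf), and a function that is true on $T$ and false on $F$ as an extension of it.

Suppose, for instance, that a vector records which options of a system are switched on, that $T$ lists configurations observed to fail, and that $F$ lists configurations observed to work. A Horn extension explains the failures by rules such as "options 1 and 2 together require option 3." It is minimal if no other Horn explanation rejects only a proper subset of the configurations that it rejects. The minimal Horn extensions are thus the competing most cautious explanations of the failures. In the language of learning, they form one of the two boundaries of the version space [17].

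Makino, Hatanaka, and Ibaraki [15] studied both boundaries. They showed that a pdBf with a Horn extension has exactly one maximal Horn extension, while it may have many minimal ones. They also gave polynomial time algorithms to recognize a minimal Horn extension, to find one, and to decide whether there is only one. In this paper we ask how far from unique it can be: *what is the largest number of minimal Horn extensions of a pdBf, and how does this depend on the number of examples?*

We have not found this question in the literature, but some bounds follow from earlier work. The canonical Horn forms of [15] give the upper bound $n^{|T|}$. The reduction from vertex cover in [15], applied to disjoint triangles, gives pdBfs with $3^{\lfloor n/3\rfloor}$ minimal Horn extensions. Writing $N=\binom{n}{\lfloor n/2\rfloor}$, Alekseev [1] proved that there are $2^{(1+o(1))N}$ Horn functions in all; see Pippenger [19] for an entropy proof, and Balogh and Wagner [3] for the related count of union-free families. The result closest to ours in spirit is that of Ilinca and Kahn [11], who showed that $\{0,1\}^n$ has $2^{(1/2+o(1))N}$ maximal antichains. Their problem concerns the maximal independent sets of one fixed graph, whereas our constraints are given by arbitrary data.

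Let $\mu(n)$ be the largest number of minimal Horn extensions of a pdBf of $n$ variables, and let $\mu(n,m)$ be the largest number when $|T|\le m$. With logarithms to base 2, we prove
$$
\log\mu(n)=\left(\tfrac25+o(1)\right)N .
$$
To describe the dependence on $m$, define $\gamma:(0,\infty)\to(0,2/5]$ by
$$
\gamma\!\left(\frac1{r+1}\right)=\frac{\log r}{r+1}\quad(r=4,5,\ldots),\qquad \gamma(\tau)=\frac25\quad\left(\tau\ge\frac15\right),
\tag{1.1}
$$
with linear interpolation between consecutive points $1/(r+2)$ and $1/(r+1)$. We prove that, as $n\to\infty$ and uniformly in $m\ge1$,
$$
\log\mu(n,m)=(1+o(1))\min\{m\log n,\ N\gamma(m/N)\}.
$$
Thus, on the logarithmic scale, the bound $n^{|T|}$ is sharp up to about $N/n$ examples, and the number of extensions stops growing at about $N/5$ examples.

The constant $2/5$ has a simple explanation. An example $a\in T$ may force a choice among $r$ vectors, any two of which have intersection $a$. Such a choice occupies $r+1$ vectors, and $(\log r)/(r+1)$ is largest at $r=4$. The work lies in showing that interacting choices do no better than independent ones, and that the cube has room for only about $N$ occupied vectors, *including the examples responsible for the choices*.

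After the preliminaries in section 2, we prove the first of these statements in section 3. The argument is a branching argument in the tradition of the bounds for maximal independent sets due to Moon and Moser [18], Eppstein [8], and Byskov [5]. The new difficulty is that the alternatives at an example may be comparable. The second statement is proved in section 4. As in [11], we first fix a small part of the unknown object, by the method of Kleitman and Winston [13] and Sapozhenko [20]. We do so in two rounds, following Balogh, Mycroft, and Treglown [2], and bound what remains by a chain argument modeled on those of Lubell [14] and Kleitman [12]. Section 5 gives matching constructions, in which $F=\emptyset$ and all vectors of $T$ have the same weight. Section 6 combines these results.

## 2. Preliminaries

Vectors in $\{0,1\}^n$ are ordered componentwise. For a vector $v$, let $ON(v)=\{j\mid v_j=1\}$ and $OFF(v)=\{j\mid v_j=0\}$, and call $\|v\|=|ON(v)|$ its *weight*. For $j\in OFF(v)$, we obtain $v^{(j)}$ from $v$ by changing $v_j$ to 1. We write $\mathbf 1=(1,\ldots,1)$, and call the componentwise minimum $v\wedge w$ the *intersection* of $v$ and $w$.

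The sets of true and false vectors of a Boolean function $f$ are denoted by $T(f)$ and $F(f)$, and $f\le g$ means $T(f)\subseteq T(g)$. A function is *Horn* if it has a disjunctive normal form (DNF) with at most one negative literal in each term.

**Proposition 2.1** (see [16] and [15, Proposition 3.1]). *The Horn functions are exactly the functions $f$ for which $F(f)$ is closed under intersection.*

A *pdBf* is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. Its *Horn extensions* are the Horn functions $f$ with $T\subseteq T(f)$ and $F\subseteq F(f)$. A Horn extension is *minimal* if it is minimal among these with respect to $\le$, and *minimum* if it minimizes $|T(f)|$. Let $\mu(T,F)$ be the number of minimal Horn extensions. Then $\mu(n)$ is the maximum of $\mu(T,F)$ over all pdBfs of $n$ variables. For a positive integer $m$, $\mu(n,m)$ is the maximum over those with $|T|\le m$.

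Throughout, $N=\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. Asymptotic notation refers to $n\to\infty$, and the implied bounds never depend on $(T,F)$.

Whether a set is closed under intersection does not depend on whether it contains $\mathbf 1$. If $\mathbf 1\in T$, changing the value at $\mathbf 1$ therefore gives an order isomorphism between the Horn extensions of $(T,F)$ and those of $(T\setminus\{\mathbf 1\},F\cup\{\mathbf 1\})$. *In proving upper bounds, that is, until the end of section 4, we may thus assume $\mathbf 1\notin T$.*

Every minimal Horn extension $f$ then satisfies $f(\mathbf 1)=0$. Hence each vector $v$ has a least false vector above it, namely
$$
c_f(v)=\bigwedge\{w\in F(f)\mid w\ge v\}.
$$
We have $c_f(v)>v$ if $f(v)=1$, and
$$
x\ge v\ \text{ and }\ x\not\ge c_f(v)\quad\Longrightarrow\quad f(x)=1.
\tag{2.1}
$$

We use two facts from [15], whose short proofs we include.

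**Lemma 2.1** (see [15, Lemmas 5.1 and 5.2]). *Let $f$ be a minimal Horn extension of $(T,F)$.*

(i) *There are indices $l(v)\in OFF(v)$, $v\in T$, such that $f$ is represented by*
$$
\varphi_l=\bigvee_{v\in T}\Big(\bigwedge_{j\in ON(v)}x_j\Big)\bar x_{l(v)}.
\tag{2.2}
$$
*Consequently, $\mu(T,F)\le n^{|T|}$.*

(ii) *For every $u\in T(f)$, there is an $a\in T$ with $u\wedge c_f(a)=a$.*

*Proof.* (i) Choose $l(v)\in ON(c_f(v))\setminus ON(v)$. Then $\varphi_l$ is Horn and true on $T$, and $\varphi_l\le f$ by (2.1). Minimality gives equality.

(ii) The set $F(f)\cup\{u\wedge w\mid w\in F(f)\}$ is closed under intersection and contains $u$. By minimality it meets $T$, so $a=u\wedge w$ for some $a\in T$ and $w\in F(f)$. Then $a\le u\wedge c_f(a)\le u\wedge w=a$. □

*Example* 2.1. Let $n\ge2$ and $F=\emptyset$, and let $T$ consist of all vectors other than $\mathbf 1$ and the unit vectors. The intersection of two different unit vectors belongs to $T$. Hence there are $n$ minimal Horn extensions, each of which is false exactly on $\mathbf 1$ and one unit vector.

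*Example* 2.2. Let $T=\{100,010,001\}$ and $F=\emptyset$. There are three minimal Horn extensions, each of which is false exactly on $000$, $111$, and one vector of weight 2. The three values of $c_f(100)$ are $110$, $101$, and $111$. Thus the values of $c_f(a)$ for different minimal Horn extensions can be comparable.

## 3. Families of minimal Horn extensions

In this section and the next, a *family* is a nonempty set of minimal Horn extensions of one pdBf $(T,F)$. We bound the size of a family by the number of vectors involved in the disagreements among its members.

**Definition 3.1.** For a family $\mathcal A$, let
$$
\begin{aligned}
D(\mathcal A)&=\{x\in\{0,1\}^n\mid f(x)\ne g(x)\text{ for some }f,g\in\mathcal A\},\\
P(\mathcal A)&=\{a\in T\mid c_f(a)\wedge c_g(a)=a\text{ for some }f,g\in\mathcal A\}.
\end{aligned}
$$
The vectors in $P(\mathcal A)$ are the *pivots* of $\mathcal A$, and $S(\mathcal A)=D(\mathcal A)\cup P(\mathcal A)$ is its *support*.

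The sets $D(\mathcal A)$ and $P(\mathcal A)$ are disjoint, and both can only shrink on passing to a subfamily. In Example 2.1, the family of all $n$ minimal Horn extensions has the zero vector as its only pivot, and its support has size $n+1$.

Call a pair of real numbers $(\alpha,\beta)$ *admissible* if
$$
1\le\alpha\le2,\qquad\beta\ge1,\qquad r\le\alpha^{r+1}\beta\quad\text{for all integers }r\ge1.
\tag{3.1}
$$

**Lemma 3.1.** *If $(\alpha,\beta)$ is admissible, then every family $\mathcal A$ satisfies*
$$
|\mathcal A|\le\alpha^{|S(\mathcal A)|}\beta^{|P(\mathcal A)|}.
$$

*Proof.* We use induction on $|\mathcal A|$, the case $|\mathcal A|=1$ being trivial. If $|\mathcal A|\ge2$, take $f,g\in\mathcal A$ and a vector $u$ with $f(u)=1$ and $g(u)=0$. By Lemma 2.1(ii), $u\wedge c_f(a)=a$ for some $a\in T$. Then $a\le c_g(a)\le u$, so $a$ is a pivot.

Fix this $a$. Let $U=\{c_f(a)\mid f\in\mathcal A\}$, let $u_1,\ldots,u_r$ be the minimal elements of $U$, and put $U'=U\setminus\{u_1,\ldots,u_r\}$. Every $u_i$ is strictly above $a$, and hence $r\ge2$ because $a$ is a pivot. Choose an inclusionwise minimal set $J\subseteq\{1,\ldots,r\}$ such that every vector of $U'$ is above some $u_j$ with $j\in J$. Define
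$$
\mathcal A_i=\begin{cases}\{f\in\mathcal A\mid c_f(a)\ge u_i\}&\text{if }i\in J,\\ \{f\in\mathcal A\mid c_f(a)=u_i\}&\text{if }i\notin J.\end{cases}
$$
These are nonempty proper subfamilies, and they cover $\mathcal A$. Since $c_f(a)\ge u_i>a$ throughout $\mathcal A_i$, the vector $a$ is not a pivot of $\mathcal A_i$. Put $E_i=D(\mathcal A)\setminus D(\mathcal A_i)$. By the induction hypothesis, it suffices to prove
$$
\sum_{i=1}^r\alpha^{-(|E_i|+1)}\le\beta.
\tag{3.2}
$$

We first observe that
$$
u\in U\ \text{ and }\ u\not\ge u_i\quad\Longrightarrow\quad u\in E_i.
\tag{3.3}
$$
Indeed, such a $u$ is false for some member of $\mathcal A$, but true for all members of $\mathcal A_i$ by (2.1). In particular, $E_i$ contains the $r-1$ vectors $u_k$ with $k\ne i$, and all of $u_1,\ldots,u_r$ belong to $D(\mathcal A)$. If $i\notin J$, then $u_i$ is false throughout $\mathcal A_i$, so that $E_i\supseteq\{u_1,\ldots,u_r\}$. We distinguish two cases.

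(a) $|J|\ne1$. For each $i\in J$, choose $j\in J\setminus\{i\}$. By the minimality of $J$, some $u\in U'$ is above none of the $u_k$ with $k\in J\setminus\{j\}$. In particular $u\not\ge u_i$, so $u$ is a further element of $E_i$ by (3.3). Thus $|E_i|\ge r$ for all $i=1,\ldots,r$, and (3.2) follows from (3.1).

(b) $|J|=1$, say $J=\{1\}$. Then $U'\ne\emptyset$, and we can choose $g\in\mathcal A$ with $c_g(a)\in U'$. By (2.1), $g(u_k)=1$ for all $k$. Let $i\ne1$. Lemma 2.1(ii), applied to $g$ and $u_i$, gives a vector $z\in F(g)$ with $u_i\wedge z\in T$. Every member of $\mathcal A_i$ is false on $u_i$, and must therefore be true on $z$. Hence $z\in E_i$. Moreover, $z\notin\{u_1,\ldots,u_r\}$ because $g(z)=0$.

We thus have $|E_1|\ge r-1$ and $|E_i|\ge r+1$ for $i\ne1$. The left-hand side of (3.2) is at most
$$
\alpha^{-(r+1)}\Big(\alpha+\frac{r-1}{\alpha}\Big).
\tag{3.4}
$$
If $r\ge3$, then $1\le\alpha\le r-1$, which gives $\alpha+(r-1)/\alpha\le r$. So (3.4) is at most $\beta$ by (3.1).

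If $r=2$, we use $\alpha^5\beta\ge4$ and $\beta\ge1$. These imply $\alpha^2\beta\ge4^{2/5}$ and $\alpha^4\beta\ge4^{4/5}$. Hence (3.4) equals
$$
\alpha^{-2}+\alpha^{-4}\le\big(4^{-2/5}+4^{-4/5}\big)\beta<\beta .
$$
This proves (3.2). □

The function $\gamma$ of (1.1) arises from suitable choices of the admissible pair.

**Lemma 3.2.** *For every $\tau>0$, there is an admissible pair with $\log\alpha+\tau\log\beta=\gamma(\tau)$. The function $\gamma$ is nondecreasing, and*
$$
\tau\log(1/\tau)-\tau\le\gamma(\tau)\le\tau\log(1/\tau)\qquad(0<\tau\le1/5).
\tag{3.5}
$$

*Proof.* The ratio of consecutive terms of the sequence $r\alpha^{-(r+1)}$ is $(r+1)/(r\alpha)$. If $\alpha=4^{1/5}$, then $5/4<\alpha<4/3$, so the sequence has its maximum value 1 at $r=4$. Hence $(4^{1/5},1)$ is admissible, which settles the case $\tau\ge1/5$.

Now let $1/(s+2)\le\tau\le1/(s+1)$ for an integer $s\ge4$, and put $\alpha=(s+1)/s$. The sequence has its maximum at both $r=s$ and $r=s+1$; call this maximum $\beta$. Since $\beta\ge4\alpha^{-5}>1$, the pair is admissible. For $r=s,s+1$, we have
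$$
\log\alpha+\frac{\log\beta}{r+1}=\frac{\log r}{r+1}.
$$
Thus $\log\alpha+\tau\log\beta$ agrees with $\gamma(\tau)$ on the whole interval. All these slopes are nonnegative, so $\gamma$ is nondecreasing.

Finally, $\tau\log s\le\gamma(\tau)\le\tau\log(s+1)$ holds at both ends of the interval, and hence throughout it. Since $s+1\le1/\tau$ and $s\ge1/\tau-2\ge1/(2\tau)$, we obtain (3.5). □

**Theorem 3.1.** *Let $\mathcal A$ be a family of minimal Horn extensions of $(T,F)$. If $|S(\mathcal A)|\le M$ and $|T|\le m$, where $M,m>0$, then*
$$
\log|\mathcal A|\le M\gamma(m/M)\le\tfrac25M.
$$

*Proof.* Apply Lemma 3.1 with the pair given by Lemma 3.2 for $\tau=m/M$, and use $P(\mathcal A)\subseteq T$. □

**Corollary 3.1.** *Let $L$ be a finite meet-semilattice and let $Y\subseteq L$. There are at most $4^{|L|/5}$ inclusionwise maximal meet-closed subsets of $L\setminus Y$.*

*Proof.* Represent $x\in L$ by the characteristic vector of $\{y\in L\mid y\le x\}$, with one extra component equal to 0. This identifies $L$ with an intersection-closed set of vectors not containing $\mathbf 1$. Let $F=\{\mathbf 1\}$, and let $T$ consist of all vectors outside $(L\setminus Y)\cup\{\mathbf 1\}$. The subsets in question are the sets $F(f)\setminus\{\mathbf 1\}$, where $f$ ranges over the minimal Horn extensions. The support of this family is contained in $L$, so Theorem 3.1 applies with $M=|L|$. □

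The base $4^{1/5}$ is best possible. Take a rooted tree, ordered away from the root, in which the root has $q$ children and each of them has four children. If $Y$ is the set of children of the root, then $|L|=5q+1$ and there are $4^q$ maximal subsets.

## 4. Families with small support

The support of the family of all minimal Horn extensions can be almost the whole cube. For example, the minimal Horn extensions of $(\{(0,\ldots,0)\},\emptyset)$ are $\bar x_1,\ldots,\bar x_n$. We show in this section that the family can nevertheless be divided into few classes, each with support of size at most $(1+o(1))N$.

### 4.1. Selecting negative examples

For a set $G\subseteq\{0,1\}^n$ and a vector $x$, let
$$
I_G(x)=\{j\in OFF(x)\mid w_j=1\text{ for all }w\in G\text{ with }w\ge x\}.
$$
For $G=F$ and $x\in T$, this is the set of possible negative literals in a canonical Horn term [15, Definition 3.1]. We shall select a few false vectors of an extension that shrink many of these sets.

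**Definition 4.1.** Let $0<\theta<1$. A vector $y$ *$\theta$-cuts* a vector $x$ with respect to $G$ if
$$
x\le y,\qquad I_G(x)\ne\emptyset,\qquad|I_G(x)\cap ON(y)|\le\theta\,|I_G(x)|.
$$

The following procedure is used only for counting.

**Algorithm SELECT**

Input: A function $f$, a set $X\subseteq\{0,1\}^n$, and a number $\Delta\ge1$.

Output: A set $G\subseteq F(f)$.

**Step 1:** $G:=\emptyset$.

**Step 2:** While some $y\in F(f)$ $\frac34$-cuts at least $\Delta$ vectors of $X$ with respect to $G$, add the lexicographically first such $y$ to $G$.

**Step 3:** Output $G$.

Put $\lambda=1+\log_{4/3}n$.

**Lemma 4.1.** *Let $\mathcal A$ be a family, and apply SELECT to each $f\in\mathcal A$ with $X=S(\mathcal A)$ and a common value of $\Delta$. Every run halts, with an output of size at most $\lambda|X|/\Delta$. If $G$ is one of the outputs and $\mathcal A_G$ is the subfamily producing it, then $B=S(\mathcal A_G)$ satisfies the following conditions:*

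(i) *$I_G(z)\ne\emptyset$ for every $z\in B$.*

(ii) *Every $z\in B$ $\frac12$-cuts at most $2\Delta$ vectors of $B$ with respect to $G$.*

*Proof.* Adding $y$ to $G$ replaces $I_G(x)$ by $I_G(x)\cap ON(y)$ for all $x\le y$, and leaves the other sets unchanged. Initially $|I_G(x)|\le n$, and $x$ can be cut only while $I_G(x)\ne\emptyset$. So each $x\in X$ is $\frac34$-cut by the selected vector in at most $\lambda$ iterations. There are therefore at most $\lambda|X|/\Delta$ iterations.

Each $z\in B$ is true for some $f\in\mathcal A_G$. Since $G\subseteq F(f)$, the set $I_G(z)$ contains the nonempty set $ON(c_f(z))\setminus ON(z)$. This proves (i).

For (ii), write $z=y\wedge y'$, where each of $y$ and $y'$ is false for some member of $\mathcal A_G$. For a pivot this is possible by definition, and for $z\in D(\mathcal A_G)$ we take $y=y'=z$. As both runs halted with $G$, each of $y$ and $y'$ $\frac34$-cuts fewer than $\Delta$ vectors of $X\supseteq B$.

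If $z$ $\frac12$-cuts $x$, then at least half of $I_G(x)$ lies in $OFF(z)=OFF(y)\cup OFF(y')$. At least a quarter of it lies in one of these two sets, so $y$ or $y'$ $\frac34$-cuts $x$. This proves (ii). □

### 4.2. Bounding the support

Conditions (i) and (ii) force $B$ to behave almost like an antichain.

**Lemma 4.2.** *Let $d\in\{1,2\}$, and let $\Delta=\Delta(n)\ge1$ satisfy $\Delta=o(n^d)$. If $B,G\subseteq\{0,1\}^n$ satisfy conditions (i) and (ii) of Lemma 4.1, then*
$$
|B|\le\left(d+O\!\left(\frac{\Delta}{n^d}+\sqrt{\frac{\log n}{n}}\right)\right)N.
$$

*Proof.* Put $h=\sqrt{n\ln n}$, and let $n$ be so large that $h\le n/12$. Call a vector *central* if its weight differs from $n/2$ by at most $h$. A central vector has at least $n/3$ ones and at least $n/3$ zeros. By Hoeffding's inequality [10], the number of noncentral vectors is at most
$$
2^{n+1}\exp(-2h^2/n)=O(N/n^{3/2}).
$$
Let $B_0$ be the set of central vectors in $B$. All cuts below are with respect to $G$.

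Choose a maximal chain of $\{0,1\}^n$ uniformly at random. Call $z\in B_0$ *good* if it lies on the chain and the following hold:

(a) $z$ does not $\frac12$-cut any $x\in B_0$ on the chain with $\|x\|\le\|z\|-d$.

(b) Every central vector $y\ge z$ on the chain $\frac12$-cuts $z$.

Suppose that $x<z$ are both good. Then $z$ $\frac12$-cuts $x$, by (b) for $x$. Hence $\|z\|-\|x\|<d$, by (a) for $z$. A chain therefore has at most $d$ good vectors.

Now fix $z\in B_0$, and condition on the event that $z$ lies on the chain. This event has probability $1/\binom n{\|z\|}\ge1/N$.

Consider a central vector $x\le z$ with $k=\|z\|-\|x\|\ge d$. Since $k\le2h\le\|z\|/2$, it lies on the chain with conditional probability
$$
\binom{\|z\|}{k}^{-1}\le\binom{\|z\|}{d}^{-1}\le(6/n)^d.
$$
By condition (ii), (a) fails with conditional probability at most $2\Delta(6/n)^d$.

Let $y^*$ be the highest central vector on the chain. The set $ON(y^*)\setminus ON(z)$ is a uniformly random subset of $OFF(z)$ of a fixed size, which is at most $2h$. The conditional expectation of $|I_G(z)\cap ON(y^*)|$ is thus at most $(6h/n)|I_G(z)|$. Since $I_G(z)\ne\emptyset$ by condition (i), (b) can fail only if $|I_G(z)\cap ON(y^*)|>|I_G(z)|/2$. By Markov's inequality, this has conditional probability at most $12h/n$.

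Taking the expected number of good vectors, we obtain
$$
\frac{|B_0|}{N}\left(1-2\Delta\Big(\frac6n\Big)^d-\frac{12h}{n}\right)\le d,
$$
and the lemma follows. □

**Theorem 4.1.** *For sufficiently large $n$, the minimal Horn extensions of a pdBf of $n$ variables (with $\mathbf 1\notin T$) can be partitioned*

(i) *into at most $2^{o(N/n)}$ families, each with support of size at most $3N$;*

(ii) *into at most $2^{O(N\log n/\sqrt n)}$ families, each with support of size at most $(1+O(\log n/\sqrt n))N$.*

*Proof.* We may assume that a Horn extension exists. We use the standard fact that, for $0<q\le2^n$, the cube has at most $(3\cdot2^n/q)^q$ subsets of size at most $q$.

Apply Lemma 4.1 to the family of all minimal Horn extensions, with $\Delta=n^{7/4}$. The outputs have size at most $q=\lambda2^n/n^{7/4}$. The logarithm of the number of classes $\mathcal A_G$ is therefore
$$
O(q\log n)=O(N\log^2n/n^{5/4})=o(N/n).
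$$
By Lemma 4.2 with $d=2$, each class has support of size at most $(2+o(1))N$. This proves (i).

Apply Lemma 4.1 again to each of these classes, now with $\Delta=\sqrt n\log n$. The outputs have size at most $q=3\lambda N/\Delta=\Theta(N/\sqrt n)$. Hence each class splits into at most $2^{O(N\log n/\sqrt n)}$ subclasses. Lemma 4.2 with $d=1$ gives the bound on their supports stated in (ii). □

## 5. Data with many minimal Horn extensions

Let $T$ be a set of vectors of the same weight. Call an index $j\in OFF(v)$ *private* for $v\in T$ if $v$ is the only vector of $T$ below $v^{(j)}$. A private index remains private when other vectors are deleted from $T$. Part (i) of the next lemma is the analogue of the usual construction of maximal independent sets from an induced matching [7, 11].

**Lemma 5.1.** *Let $T$ consist of vectors of weight $k$, and let $K(v)$ be a nonempty set of private indices for each $v\in T$. Put $Q=\prod_{v\in T}|K(v)|$.*

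(i) *$\mu(T,\emptyset)\ge Q$.*

(ii) *There is a set $T^*\supseteq T$ such that $(T^*,\emptyset)$ has exactly $Q$ minimal Horn extensions, all of which are minimum.*

*Proof.* (i) For each choice $l$ of indices $l(v)\in K(v)$, the DNF $\varphi_l$ of (2.2) represents a Horn extension of $(T,\emptyset)$. By privacy, it is false on every $v^{(l(v))}$. Choose a minimal Horn extension $f_l\le\varphi_l$. If $l(v)\ne l'(v)$, then $v^{(l(v))}\wedge v^{(l'(v))}=v$, so no Horn extension is false on both vectors. The $Q$ functions $f_l$ are therefore distinct.

(ii) Obtain $T^*$ by adding to $T$ all vectors of weight greater than $k$, except the vectors $v^{(j)}$ with $v\in T$ and $j\in K(v)$. For each choice $l$, put
$$
Z_l=\{x\notin T\mid\|x\|\le k\}\cup\{v^{(l(v))}\mid v\in T\}.
$$
The intersection of two distinct vectors of $Z_l$ has weight at most $k$. It cannot be a vector $v\in T$, since $v^{(l(v))}$ is the only vector of $Z_l$ above $v$. Thus $Z_l$ is the false set of a Horn extension of $(T^*,\emptyset)$.

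Conversely, a Horn extension is false on at most one $v^{(j)}$ for each $v\in T$, so its false set is contained in some $Z_l$. The $Q$ sets $Z_l$ are distinct and have the same size, which proves (ii). □

### 5.1. Many examples

Fix disjoint *blocks* $B_1,\ldots,B_q\subseteq\{1,\ldots,n\}$, each of size at least 4. The *leading block* of a vector $x$ is the first block in which $x$ has at most one 1, if there is such a block. Let
$$
T_k=\{v\mid\|v\|=k,\ v\text{ has a leading block, and }v\text{ is zero on that block}\}.
$$
For $v\in T_k$, let $K(v)$ be its leading block.

**Lemma 5.2.** *Every index in $K(v)$ is private for $v\in T_k$.*

*Proof.* Let $j\in K(v)=B_i$, and let $w$ be obtained from $v^{(j)}$ by removing a 1 in a position other than $j$. Then $w$ has at least one 1 in each of $B_1,\ldots,B_{i-1}$, and exactly one 1 in $B_i$. Its leading block is among $B_1,\ldots,B_i$ and contains a 1. Hence $w\notin T_k$. □

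**Lemma 5.3.** *For $n\ge4$, there is a set $T$ of vectors of the same weight, each with at least four private indices, such that*
$$
|T|\ge\big(N-8\cdot11^{n/4}\big)/5.
$$

*Proof.* Take $q=\lfloor n/4\rfloor$ blocks of size 4, and put $k=\lfloor n/2\rfloor$. Since 11 of the 16 patterns on a block have at least two ones, at most $11^q2^{n-4q}\le8\cdot11^{n/4}$ vectors have no leading block.

The map $(v,j)\mapsto v^{(j)}$, for $v\in T_{k-1}$ and $j\in K(v)$, is a bijection onto the vectors of weight $k$ whose leading block contains a 1. Counting all vectors of weight $k$ gives
$$
|T_k|+4|T_{k-1}|\ge N-8\cdot11^{n/4}.
$$
So one of $T_k$ and $T_{k-1}$ is large enough, and Lemma 5.2 applies to it. □

Note that $11^{1/4}<2$, so the error term is exponentially smaller than $N$. For densities below $1/5$, we mix blocks of two consecutive sizes.

**Lemma 5.4.** *If $n\to\infty$ and $m/N\to\tau$, where $0<\tau<1/5$, then*
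$$
\log\mu(n,m)\ge(\gamma(\tau)-o(1))N.
$$

*Proof.* Choose an integer $r\ge4$ and numbers $p_r,p_{r+1}\ge0$ with sum 1 such that
$$
\tau=\frac{p_r}{r+1}+\frac{p_{r+1}}{r+2}.
$$
By (1.1),
$$
\gamma(\tau)=p_r\frac{\log r}{r+1}+p_{r+1}\frac{\log(r+1)}{r+2}.
$$

We define block sizes $s_1,s_2,\ldots\in\{r,r+1\}$ recursively, together with the numbers
$$
\rho_1=1,\qquad\pi_i=\rho_i(s_i+1)2^{-s_i},\qquad\rho_{i+1}=\rho_i-\pi_i.
$$
For independent uniform bits, $\pi_i$ is the probability that the $i$th block is the leading one. We maintain the condition that, for $s=r,r+1$, the numbers $\pi_i$ with $s_i=s$ have sum at most $p_s$.

Just before $s_i$ is chosen, the slacks in these two inequalities add up to $\rho_i$. Let $s_i$ be a size whose slack is at least $\rho_i/2$. The condition is then preserved, because $(s+1)2^{-s}<1/2$ for $s\ge4$. Since $\rho_i$ tends to 0 geometrically, both slacks tend to 0. Consequently,
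$$
\sum_{i\ge1}\frac{\pi_i}{s_i+1}=\tau,\qquad\sum_{i\ge1}\frac{\pi_i\log s_i}{s_i+1}=\gamma(\tau).
\tag{5.1}
$$

Fix $q$, take blocks of sizes $s_1,\ldots,s_q$, and put $k=\lfloor n/2\rfloor$. As $n\to\infty$, the restriction of a uniformly random vector of weight $k$ to these finitely many positions tends to the uniform distribution. Hence $T_k$ contains $(\pi_i/(s_i+1)+o(1))N$ vectors with leading block $B_i$.

By (5.1), deleting $o(N)$ vectors from $T_k$ leaves at most $m$. Lemmas 5.1(i) and 5.2 now give
$$
\liminf\frac{\log\mu(n,m)}{N}\ge\sum_{i=1}^q\frac{\pi_i\log s_i}{s_i+1}.
$$
Letting $q\to\infty$ completes the proof. □

### 5.2. Few examples

When $m$ is much smaller than $N$, we apply the construction of constant weight codes by Graham and Sloane [9] to a part of the variables.

**Lemma 5.5.** *If $1\le m\le N/5$ and $\kappa=\min\{n,N/m\}$, then $\mu(n,m)\ge(\kappa/12)^m$.*

*Proof.* Put $R=\min\{n,\lfloor N/(2m)\rfloor-1\}$. Since $\lfloor t\rfloor-1\ge t/3$ for $t\ge2$, we have $R\ge\kappa/6>0$.

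Of any vector and its complement, at least one has at least $R/2$ zeros in the first $R$ positions. Hence, for some $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, at least $N/2$ vectors of weight $k$ have this property. Among them, at least $N/(2(R+1))\ge m$ share the same value of
$$
\sigma(x)=\sum_{j=1}^Rjx_j\bmod(R+1).
$$
Let $T$ consist of $m$ such vectors.

Take $v\in T$ and $j\in OFF(v)$ with $j\le R$. Let $w$ be obtained from $v^{(j)}$ by removing the 1 in a position $i\ne j$. Then $\sigma(w)-\sigma(v)$ is congruent to $j-i$ if $i\le R$, and to $j$ otherwise. Neither is 0 modulo $R+1$, so $w\notin T$. Thus every $v\in T$ has at least $R/2\ge\kappa/12$ private indices, and Lemma 5.1(i) applies. □

## 6. The maximum number of minimal Horn extensions

By Theorem 4.1(ii), the minimal Horn extensions of any pdBf fall into at most $2^{O(N\log n/\sqrt n)}$ families with supports of size at most $M$, where $N\le M\le(1+O(\log n/\sqrt n))N$. Apply Theorem 3.1 to each family. Since $\gamma(m/M)\le\gamma(m/N)\le2/5$, we obtain, uniformly in $m$,
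$$
\log\mu(n,m)\le N\gamma(m/N)+O(N\log n/\sqrt n).
\tag{6.1}
$$

**Theorem 6.1.** *The maximum number $\mu(n)$ of minimal Horn extensions of a pdBf of $n$ variables satisfies*
$$
\frac25N-O\big(11^{n/4}\big)\le\log\mu(n)\le\frac25N+O\!\left(\frac{N\log n}{\sqrt n}\right).
$$
*The same bounds hold for the maximum number of minimum Horn extensions.*

*Proof.* The upper bound is (6.1) with $m=2^n$. It applies also to minimum Horn extensions, since they are minimal. The lower bounds follow from Lemma 5.3 and the two parts of Lemma 5.1. □

The error term in (6.1) is too large when there are few examples. In that range we use the coarser partition of Theorem 4.1(i).

**Theorem 6.2.** *Let $n$ be sufficiently large, let $1\le m\le N/5$, and put $\kappa=\min\{n,N/m\}$. Then*
$$
(\kappa/12)^m\le\mu(n,m)\le(4\kappa)^m.
$$

*Proof.* The lower bound is Lemma 5.5. If $m\le N/n$, then $\kappa=n$, and the upper bound follows from Lemma 2.1(i). Otherwise $\kappa=N/m$, and Theorem 4.1(i), Theorem 3.1, and (3.5) give
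$$
\log\mu(n,m)\le o(N/n)+3N\gamma\Big(\frac m{3N}\Big)\le o(m)+m\log(3\kappa).
$$
This is at most $m\log(4\kappa)$ for sufficiently large $n$. □

**Theorem 6.3.** *As $n\to\infty$, uniformly over all integers $m\ge1$,*
$$
\log\mu(n,m)=(1+o(1))\min\{m\log n,\ N\gamma(m/N)\}.
$$

*Proof.* By passing to subsequences, it suffices to prove the formula along a sequence of pairs $(n,m)$ with $n\to\infty$ and $m/N\to\tau\in[0,\infty]$.

If $\tau=0$, then $\kappa=\min\{n,N/m\}$ tends to infinity. By Theorem 6.2 and (3.5), both $\log\mu(n,m)$ and the minimum in the formula equal $m\log\kappa+O(m)$. Their ratio thus tends to 1.

If $\tau>0$, the minimum is eventually $N\gamma(m/N)=(\gamma(\tau)+o(1))N$, where $\gamma(\infty)=2/5$. Since $\gamma(\tau)>0$, the upper bound follows from (6.1). For $\tau<1/5$, the lower bound is Lemma 5.4. For $\tau\ge1/5$, retain $\min\{m,|T|\}\ge(1/5-o(1))N$ vectors of the set $T$ in Lemma 5.3, and apply Lemma 5.1(i). □

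## 7. Conclusion and future research

We have determined, asymptotically in the logarithm, the largest number of minimal Horn extensions of a pdBf of $n$ variables, for every bound on the number of positive examples. Without such a bound the answer is $2^{(2/5+o(1))N}$. This is already reached with about $N/5$ positive examples of equal weight and no negative examples.

Two finer questions remain. One is the order of $\log\mu(n)-2N/5$, for which the error terms in Theorem 6.1 are far apart. The other is whether $\mu(n,m)^{1/m}$ is asymptotic to $N/m$ whenever $N/m\to\infty$ and $N/m=o(n)$; Theorem 6.2 gives this only up to a constant factor.

## REFERENCES

[1] V. B. Alekseev, *The number of families of subsets that are closed with respect to intersections*, Diskret. Mat., 1 (1989), no. 2, pp. 129–136.

[2] J. Balogh, R. Mycroft, and A. Treglown, *A random version of Sperner's theorem*, J. Combin. Theory Ser. A, 128 (2014), pp. 104–110.

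[3] J. Balogh and A. Z. Wagner, *On the number of union-free families*, Israel J. Math., 219 (2017), pp. 431–448.

[4] E. Boros, T. Ibaraki, and K. Makino, *Error-free and best-fit extensions of partially defined Boolean functions*, Inform. and Comput., 140 (1998), pp. 254–283.

[5] J. M. Byskov, *Enumerating maximal independent sets with applications to graph colouring*, Oper. Res. Lett., 32 (2004), pp. 547–556.

[6] Y. Crama, P. L. Hammer, and T. Ibaraki, *Cause-effect relationships and partially defined Boolean functions*, Ann. Oper. Res., 16 (1988), pp. 299–325.

[7] D. Duffus, P. Frankl, and V. Rödl, *Maximal independent sets in the covering graph of the cube*, Discrete Appl. Math., 161 (2013), pp. 1203–1208.

[8] D. Eppstein, *Small maximal independent sets and faster exact graph coloring*, J. Graph Algorithms Appl., 7 (2003), pp. 131–140.

[9] R. L. Graham and N. J. A. Sloane, *Lower bounds for constant weight codes*, IEEE Trans. Inform. Theory, 26 (1980), pp. 37–43.

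[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[11] L. Ilinca and J. Kahn, *Counting maximal antichains and independent sets*, Order, 30 (2013), pp. 427–435.

[12] D. J. Kleitman, *Extremal properties of collections of subsets containing no two sets and their union*, J. Combin. Theory Ser. A, 20 (1976), pp. 390–392.

[13] D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math., 41 (1982), pp. 167–172.

[14] D. Lubell, *A short proof of Sperner's lemma*, J. Combin. Theory, 1 (1966), p. 299.

[15] K. Makino, K. Hatanaka, and T. Ibaraki, *Horn extensions of a partially defined Boolean function*, SIAM J. Comput., 28 (1999), pp. 2168–2186.

[16] J. C. C. McKinsey, *The decision problem for some classes of sentences without quantifiers*, J. Symbolic Logic, 8 (1943), pp. 61–76.

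[17] T. M. Mitchell, *Generalization as search*, Artificial Intelligence, 18 (1982), pp. 203–226.

[18] J. W. Moon and L. Moser, *On cliques in graphs*, Israel J. Math., 3 (1965), pp. 23–28.

[19] N. Pippenger, *Entropy and enumeration of Boolean functions*, IEEE Trans. Inform. Theory, 45 (1999), pp. 2096–2100.

[20] A. A. Sapozhenko, *The number of independent sets in graphs*, Moscow Univ. Math. Bull., 62 (2007), pp. 116–118.
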